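# A SHORT PROOF OF CONVERGENCE FOR A PIES-TYPE ALGORITHM UNDER IRWIN'S SPECTRAL CONDITION

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This paper gives a short proof of Irwin's convergence, existence and uniqueness theorem for the algorithm SUB-PIES [6, Theorem 1]. The hypotheses are Irwin's: a continuously differentiable function on a box, sign conditions on opposite faces, positive diagonal derivatives, and spectral radius less than one for a matrix $k$ of derivative ratios. Section 2 states the theorem and describes the argument geometrically for $n=2$. Section 3 gives an extension that follows from the same argument, with an example. Both results are proved in section 4.

SUB-PIES isolates one step of the PIES energy model algorithm, whose convergence is studied in [1]. It coincides with the nonlinear Jacobi method [9]. Irwin represents its steps by implicit functions, bounds successive differences by line integrals, and deduces that the iterates form a Cauchy sequence. A second argument gives uniqueness.

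The shortest route I know in the literature starts with a mean value estimate for the iteration map, as in [8] and [10], and then uses a contraction principle. One either constructs a weighted norm and applies Banach's theorem ([4, section 2], [10]), or applies Perov's matrix version of that theorem, proved in [11, Appendix A]. The Cauchy estimate and the separate uniqueness argument are then inside the quoted theorem.

The observation made here is that *the uniqueness argument alone proves the whole theorem*. We apply it to the set of all equilibria together with all cluster points of the iterates. By Rolle's theorem, the vector $w$ of coordinate widths of this set satisfies $w\le kw$, so the set is a single point. No Cauchy estimate, series, weighted norm, implicit function theorem or fixed point theorem is needed.

In the economic setting $e=P_S-P_D$ is the difference between the supply and demand prices, and an equilibrium is a vector of quantities $q$ with

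$$e(q)=0. \tag{1}$$

When $e$ is the gradient of a convex function, (1) is a minimization problem. SUB-PIES handles other functions $e$ by replacing them, at each step, with such a gradient.

## 2. THE ALGORITHM AND CONVERGENCE THEOREM

Let $R=[a_1,b_1]\times\dots\times[a_n,b_n]$ and $e:R\to\mathbb R^n$. Write $(s,q_{-i})$ for the point $q$ with its $i$th coordinate replaced by $s$, and $\partial_j$ for $\partial/\partial q_j$. Inequalities between vectors or matrices are entrywise.

Given $q^t\in R$, SUB-PIES replaces $e$ by the function with coordinates

$$\hat e^{\,t}_i(q)=e_i(q_i,q^t_{-i}), \tag{2}$$

and takes $q^{t+1}$ to be the minimizer over $R$ of its potential

$$\hat E^t(q)=\sum_{i=1}^n\int_{q_i^t}^{q_i}e_i(s,q^t_{-i})\,ds. \tag{3}$$

The assumptions, numbered as in [6], are that for all $i$ and $j$,

$$e_i<0\ \text{ on the face } q_i=a_i, \tag{4}$$

$$e_i>0\ \text{ on the face } q_i=b_i, \tag{5}$$

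$$\partial_je_i\ \text{ exists and is continuous on } R, \tag{6}$$

$$\partial_ie_i>\epsilon\ \text{ on } R,\ \text{ for some } \epsilon>0. \tag{7}$$

Define the matrix $k$ by $k_{ii}=0$ and

$$k_{ij}=\sup_{z\in R}\frac{|\partial_je_i(z)|}{\partial_ie_i(z)}\qquad(j\ne i). \tag{8}$$

Its entries are finite by (6) and (7). Its spectral radius is denoted by $\rho(k)$.

The $i$th integrand in (3) is continuous, strictly increasing, negative at $a_i$ and positive at $b_i$. The $i$th integral is therefore least exactly at the one zero of its integrand. So the algorithm is well defined, and its step is characterized by

$$e_i(q_i^{t+1},q^t_{-i})=0,\qquad i=1,\dots,n. \tag{9}$$

**Theorem 1 (Irwin).** *Assume (4)–(7) and $\rho(k)<1$. Then $e$ has exactly one zero $q^*$ in $R$, and SUB-PIES converges to $q^*$ from every starting point in $R$.*

**Proof.** Given in section 4.

For $n=2$ the argument has a simple picture. Draw the smallest rectangle with sides parallel to the axes that contains every equilibrium and every cluster point of the iterates. Let $w_1$ be its width and $w_2$ its height.

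By (1) and the limiting form of (9), the curve $e_1=0$ meets both the left and the right side. Along this curve $q_1$ changes at most $k_{12}$ times as fast as $q_2$, so $w_1\le k_{12}w_2$. Likewise the curve $e_2=0$ meets the top and the bottom, so $w_2\le k_{21}w_1$. Since $k_{12}k_{21}=\rho(k)^2<1$, the rectangle is a point.

## 3. EFFECTS OF WORKING WITH CLUSTER POINTS

The proof carries no estimate from one iteration to the next. As a result, (9) need only hold in the limit, and the separate suprema in (8) can be avoided. For a list $Z=(z^1,\dots,z^n)$ of points of $R$, define $k(Z)$ by $k(Z)_{ii}=0$ and

$$k(Z)_{ij}=\frac{|\partial_je_i(z^i)|}{\partial_ie_i(z^i)}\qquad(j\neq i). \tag{10}$$

**Theorem 2.** *Assume (4)–(7), and that $\rho(k(Z))<1$ for every such list $Z$. Then $e$ has exactly one zero $q^*$ in $R$, and $q^*$ is the limit of every sequence in $R$ that satisfies*

$$\lim_{t\to\infty}e_i(q_i^{t+1},q^t_{-i})=0,\qquad i=1,\dots,n. \tag{11}$$

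**Proof.** The argument for Theorem 1 needs the gradient of each $e_i$ at only one point. Section 4 supplies the details.

If $\rho(k)<1$, then $0\le k(Z)^m\le k^m\to0$, so $\rho(k(Z))<1$ for every $Z$. The converse fails.

**Example 1.** On $R=[0,3]^3$ let

$$e_i(q)=q_i-\tfrac23\Big(1+\sum_{j\ne i}q_j^2\Big)^{1/2}.$$

Conditions (4), (6) and (7) are immediate, and (5) holds because $\frac23\sqrt{19}<3$. Every off-diagonal entry of $k$ is $2/\sqrt{10}$, so $\rho(k)=4/\sqrt{10}>1$ and Theorem 1 does not apply.

By the Cauchy–Schwarz inequality, every row sum of every $k(Z)$ is at most $2\sqrt2/3$. Hence $\rho(k(Z))<1$, and Theorem 2 gives convergence to the equilibrium $(2,2,2)$.

## 4. PROOFS

Besides Rolle's theorem and the Bolzano–Weierstrass theorem, we use one fact about matrices: *if $\rho(M)<1$, then $M^m\to0$.* Indeed, the $m$th power of a Jordan block with eigenvalue $\lambda$ has entries $0$ and $\binom mj\lambda^{m-j}$, $0\le j<n$, and these tend to zero when $|\lambda|<1$.

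**Proof of Theorem 1.** Let $L\subseteq R$ consist of all zeros of $e$ and all cluster points (limits of subsequences) of $(q^t)$. It is nonempty because $R$ is compact. For each $x\in L$ there is an $x'\in L$ with

$$e_i(x_i,x'_{-i})=0,\qquad i=1,\dots,n. \tag{12}$$

If $x$ is a zero, take $x'=x$. If $x$ is a cluster point, take a subsequence along which $q^{t+1}\to x$ and $q^t$ tends to some $x'$, and pass to the limit in (9).

Let $w_i=\sup\{|x_i-y_i| : x,y\in L\}$, which is at most $b_i-a_i$. Fix $i$ and $x,y\in L$. By (12), $e_i$ vanishes at both ends of the segment from $(y_i,y'_{-i})$ to $(x_i,x'_{-i})$, which lies in $R$. Rolle's theorem gives a point $z$ of this segment with

$$\partial_ie_i(z)\,(x_i-y_i)+\sum_{j\ne i}\partial_je_i(z)\,(x'_j-y'_j)=0. \tag{13}$$

Hence

$$|x_i-y_i|\ \le\ \sum_{j\ne i}\frac{|\partial_je_i(z)|}{\partial_ie_i(z)}\,w_j\ \le\ (kw)_i. \tag{14}$$

Taking suprema gives $w\le kw$. Since $k\ge0$, it follows that $0\le w\le k^mw\to0$. Thus $w=0$, and $L$ is a single point $q^*$.

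Now (12) reads $e(q^*)=0$. There is no other zero, because $L$ contains them all. Finally, $(q^t)$ lies in a compact set and has $q^*$ as its only cluster point, so it converges to $q^*$. ∎

**Proof of Theorem 2.** Take any sequence in $R$ satisfying (11); SUB-PIES provides one. Define $L$ and $w$ as above. Passing to the limit in (11) again gives (12).

The zeros and the cluster points both form closed sets, so $L$ is compact and each $w_i$ is attained by some pair $x,y\in L$. Let $z^i$ be the point in (13) for that pair. The first inequality of (14) gives $w\le k(Z)w$ for $Z=(z^1,\dots,z^n)$. Hence $0\le w\le k(Z)^mw\to0$, and the last paragraph of the preceding proof applies. ∎

## 5. MISCELLANEOUS

Since $R$ is bounded, the series can also be removed from the contraction proofs; see the account of Kolodner's argument in [3]. Those proofs still estimate the iterates at every time $t$ and construct a limit from the estimates. Here that stage is replaced by one extraction of a subsequence. The price is that we use compactness rather than completeness, which is no restriction in Theorem 1.

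Theorem 1 asserts no rate of convergence, but the usual one is easily recovered. By (9), the derivation of (13) applies with $x=q^{t+1}$, $x'=q^t$ and $y=y'=q^*$. It gives $|q^{t+1}-q^*|\le k\,|q^t-q^*|$, with absolute values taken entrywise.

As in [6], the non-differentiable supply functions of the full PIES model are not covered.

## 6. ACKNOWLEDGEMENTS

Theorem 1 is Irwin's, and the passage from $w\le kw$ to $w=0$ is the last step of the uniqueness proof in [6]. Applying the mean value theorem to one coordinate function at a time is standard in work on nonlinear diagonal dominance, notably Moré's [8]. The invariance of the set of cluster points is classical in dynamics [7]. Collapsing a compact invariant set by examining its diameter is a familiar way to prove Edelstein's fixed point theorem [5] on a compact space.

The contribution here is to apply these ideas to the coordinate widths of one set containing both the zeros and the cluster points. No priority is claimed for the statement of Theorem 2. Pointwise dominance conditions, such as the one in Example 1, appear in [8], and families of nonnegative matrices whose rows or columns are chosen independently are studied in [2].

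## ABSTRACT

Irwin proved that SUB-PIES converges to the unique zero of a continuously differentiable function on a box. The assumptions are sign conditions on opposite faces, positive diagonal derivatives, and spectral radius less than one for a matrix of derivative ratios. A short proof is given under the same assumptions: Rolle's theorem and the spectral condition show that the zeros and the cluster points of the iterates together form a single point. Existence, uniqueness and convergence follow at once, without a Cauchy estimate or a fixed point theorem. The argument also allows steps whose residuals tend to zero, and a weaker spectral condition imposed on all matrices whose rows are the derivative ratios at independently chosen points.
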